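# Safety Radius of Least-Squares Tree Reconstruction with Fixed and Tree-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a fully resolved ultrametric tree on $n$ objects whose shortest internal edge has length $l^*$. The safety radius of a reconstruction method measures how large the errors on the distances may be before the method can return a wrong structure. Gascuel and McKenzie (2004) proved that this radius is $O(l^*/\sqrt n)$ for ordinary least squares, and stated that it tends to zero under any least-squares approach.

We determine how far this statement extends, for criteria that are minimized exactly. First, the radius is $O(l^*/\sqrt n)$ for *every* positive definite weight matrix that is shared by all candidate trees, with an absolute constant. This order is attained. Second, we construct a weighted least-squares criterion, with weights that depend only on the shape of the candidate tree, whose radius is at least $l^*/250$ for every $n$. Both results extend to additive trees, where the constructions use a distinguished leaf and unconstrained external edge lengths. Finally, for ultrametric trees, the usual balanced weights do not keep the radius away from zero, and for $n\ge4$ no positive, data-independent diagonal weights reach the optimal radius $l^*$.

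## 1 Introduction

Let $\mathbf D$ be the distance matrix of an ultrametric tree, and suppose that we observe $\Delta=\mathbf D+\mathbf E$, where $\mathbf E$ is a matrix of errors. Following Atteson (1999), a method has safety radius at least $\rho l^*$ if it recovers the structure of the tree whenever $\|\mathbf E\|_\infty<\rho l^*$. Gascuel and McKenzie (2004) showed that the best possible radius is $l^*$ and that the usual agglomerative algorithms attain it. They also gave an example on which ordinary least squares (OLS) fails once the errors exceed $l^*\sqrt{2/(n-1)}$, and asked whether the additive case behaves in the same way.

Their Theorem 4 is stated for any least-squares approach, on the ground that OLS is a special case of weighted least squares (WLS) and generalized least squares (GLS). This shows that each of these classes contains an unsafe criterion. It does not decide whether they also contain a safe one. The classes are large: weights may be functions of the data (Fitch and Margoliash 1967), may include covariances (Bulmer 1991), or may change with the tree being evaluated (Desper and Gascuel 2004; Mihaescu and Pachter 2008).

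The closest later results concern minimum evolution, where trees are compared by their fitted length and not by their residual. Pardi, Guillemot and Gascuel (2010) showed that the radius of minimum evolution tends to zero with OLS lengths, but is optimal with the balanced lengths of Pauplin (2000). Gascuel and Steel (2016) studied an analogous radius under Gaussian errors. We know of no earlier bound that covers all GLS criteria, nor of a WLS residual criterion with data-independent weights whose radius was shown to stay away from zero. We provide both.

After giving notation (Section 2), we bound the radius for an arbitrary fixed weight matrix (Section 3). We then construct tree-dependent weights with a constant radius (Section 4). Next we show that the first bound has the right order, and carry the constructions over to additive trees (Section 5). We then give two limitations of tree-dependent weights (Section 6) and end with a discussion (Section 7).

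## 2 Notation and Definitions

Let $X$ be a set of $n\ge3$ objects. A *structure* $T$ is a rooted binary tree with leaf set $X$, and $T|Z$ is its restriction to $Z\subseteq X$. We write $xy|z$ when some cluster contains $x$ and $y$ but not $z$. A cluster $A$ is *internal* if $1<|A|<n$. If $A$ has children $A_1,A_2$, its *block* is the set of pairs $A_1\times A_2$. The blocks partition the pairs of objects.

We view symmetric matrices as vectors indexed by pairs, with standard basis $e_{xy}$, and $1_A$ is the indicator of the pairs inside $A$. Define
$$\mathcal C_T=\Big\{\nu-2\sum_{A\text{ internal in }T}l_A1_A\ :\ \nu\in\mathcal N,\ l_A\ge0\Big\}.$$
Here $l_A$ is the length of the edge above $A$, and $\mathcal N$ depends on the setting.

- In the *ultrametric case*, $\mathcal N$ consists of the constant matrices. Then $\mathcal C_T$ is the set of matrices that are constant on each block and non-decreasing towards the root.
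- In the *additive case*, there is one more leaf $o$, attached to the root, and $\mathcal N$ consists of the matrices $[a_x+a_y]$ on $X\cup\{o\}$. Every unrooted binary tree on $n+1$ leaves arises in this way.

In both cases $1_X\in\mathcal N$, and the vectors $1_A$, for $A$ internal in $T$, are independent modulo $\mathcal N$. The true matrix $\mathbf D=[d_{xy}]$ lies in some $\mathcal C_T$ and has $l^*=\min_A l_A>0$. We write $\Delta=[\delta_{xy}]$, $\mathbf E=[\epsilon_{xy}]$ and $\epsilon=\|\mathbf E\|_\infty$.

A least-squares criterion assigns to each structure a positive definite matrix $Q_T$ and the score
$$S_T(\Delta)=\min_{U\in\mathcal C_T}(\Delta-U)^{\top}Q_T(\Delta-U).$$
It is *fixed* if $Q_T$ does not depend on $T$, and it is a WLS criterion if every $Q_T$ is diagonal. It is *$\rho$-safe* if, for every true tree with structure $T$, the inequality $\epsilon<\rho l^*$ implies $S_T(\Delta)<S_{T'}(\Delta)$ for all $T'\ne T$. It is *weakly $\rho$-safe* if it implies $S_T(\Delta)\le S_{T'}(\Delta)$.

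Adding an element of $\mathcal N$ to $\Delta$ changes no score, so we need not check that the entries in our examples are positive. The cones leave external edge lengths unconstrained. Requiring them to be non-negative would not affect our upper bounds, since adding a large constant to all entries makes these constraints inactive. Nor would it affect our ultrametric lower bounds, where the true structure is fitted by averages of dissimilarities. The convention matters only in Theorem 3(b).

## 3 Safety Radius under Generalized Least Squares Optimization

In this section $Q_T=Q$ is fixed, in either the ultrametric or the additive case. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|_Q$ for the inner product and norm defined by $Q$.

The example of Gascuel and McKenzie sets one pair of neighbors against $n-2$ other entries, and we use the same configuration. For general $Q$, however, errors on these entries may cancel or be absorbed by the fitted edge lengths. The principle of the proof is to try many trees whose clusters, apart from one per tree, span a space of small dimension. If all are safe, then a constant fraction of the vectors $e_{xy}$ are close to this space, which will prove impossible. We need two lemmas.

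For an internal cluster $A$ of $T$, let $\pi$ be the $Q$-orthogonal projection whose kernel is spanned by $\mathcal N$ and the $1_B$ for the other clusters $B$ of $T$. Put
$$a(T,A)=|\pi1_A|_Q,\qquad f_{T,A}(z)=\langle\pi1_A,z\rangle/a(T,A)^2 .$$
Let $P_T$ be the $Q$-orthogonal projection onto the span of $\mathcal C_T$. Then $f_{T,A}(z)$ is the coefficient of $1_A$ in $P_Tz$, and $|f_{T,A}(z)|\le|z|_Q/a(T,A)$. The seminorm $[z]=\max_{T,A}|f_{T,A}(z)|$ vanishes on $\mathcal N$.

**Lemma 1** *Suppose that the criterion is weakly $2r$-safe.*

*(a) We have $[z]\le\|z\|_\infty/r$ for all $z$.*

*(b) Let $\{i,j\}$ be a cluster of $T$ with sibling $C$. Put $v_i=\sum_{x\in C}e_{ix}$ and $y=v_i-P_Tv_i$. Then $|y|_Q\le a(T,\{i,j\})/r$ and $[y]\le1/r+n/r^2$.*

*Proof.* Let $A$ have children $A_1,A_2$ and sibling $A_3$. Replacing $A$ by $A'=A_1\cup A_3$ or by $A''=A_2\cup A_3$ gives two other structures. We have
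$$1_A+1_{A'}+1_{A''}=1_{A\cup A_3}+1_{A_1}+1_{A_2}+1_{A_3},$$
so the three vectors $-\pi1_A$, $-\pi1_{A'}$, $-\pi1_{A''}$ sum to zero. Fix $\mathbf E$ with $\epsilon<r$. Take $l_A=1/2$, and make the other internal edges so long that their constraints are inactive. The three scores are then the squared distances from $g=\pi(\mathbf E-1_A)$ to the three rays generated by these vectors.

If $f_{T,A}(\mathbf E)>1$, then $g$ has a negative inner product with the first vector, so $S_T=|g|_Q^2$. It then has a positive inner product with one of the other two, whose score is smaller. Hence $f_{T,A}(\mathbf E)\le1$ whenever $\epsilon<r$, which gives (a).

For (b), take $A=\{i,j\}$, $A'=C\cup\{i\}$ and $\mathbf E=-t1_{A'}=-t(v_i+1_C)$ with $0<t<r$. Then $S_T\ge t^2|y|_Q^2$, while the structure containing $A'$ has score at most $a(T,A)^2$. Letting $t\to r$ gives the first bound. The second follows from (a), since $y\equiv v_i-\sum_Bf_{T,B}(v_i)1_B$ modulo $\mathcal N$. $\square$

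The entries of $Q$ may have arbitrarily different magnitudes. To handle this we use a rank bound expressed through eigenvalues, which do not change when coordinates are rescaled. Its proof follows the classical method of perturbation determinants.

**Lemma 2** *Let $F$ and $G$ be real square matrices such that $F-G$ has rank at most $k$. Suppose that the absolute row sums of $F$ are at most $b$, and those of $F-G$ at most $b'$. If $\lambda_1,\lambda_2,\dots$ are the eigenvalues of $G$, then*
$$\operatorname{tr}F\le\sum_p|\lambda_p|+4bk\log(1+b'/b).$$

*Proof.* Let $\zeta=e^{\mathrm i\theta}/(2b)$. The absolute row sums of $(\mathrm{Id}+\zeta F)^{-1}$ are at most 2. Thus $\zeta(\mathrm{Id}+\zeta F)^{-1}(G-F)$ has at most $k$ nonzero eigenvalues, each of modulus at most $b'/b$. It follows that
$$\log|\det(\mathrm{Id}+\zeta G)|-\log|\det(\mathrm{Id}+\zeta F)|\le k\log(1+b'/b).$$
Integrate against the probability measure $(1-\cos\theta)\,d\theta/2\pi$. By the series for the logarithm, the integral of $\log|1+ue^{\mathrm i\theta}|$ is $-\operatorname{Re}(u)/2$ for $|u|\le1$, and $\log|u|-\operatorname{Re}(1/u)/2$ otherwise. It is always at least $-|u|/2$. The eigenvalues of $F$ have modulus at most $b$, so the left side integrates to at least $(\operatorname{tr}F-\sum_p|\lambda_p|)/(4b)$. $\square$

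We now come to the main result of this section.

**Theorem 1** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, no fixed least-squares criterion is weakly $(640/\sqrt n)$-safe. This holds in both the ultrametric and the additive case.*

*Proof.* Suppose that $Q$ is weakly $2r$-safe with $r=320/\sqrt n$, and that $n$ is large. All implied constants are absolute. For $i,j\in X$, let $\mu_{ij}$ be the maximum of $a(T,\{i,j\})$ over the structures containing $\{i,j\}$, and let $f_{ij}$ be the corresponding functional. Then
$$f_{ij}(e_{ij})=1,\qquad|f_{ij}(z)|\le|z|_Q/\mu_{ij}.\tag{1}$$

*Step 1: splitting the objects.* Each object $i$ *marks* $\lfloor n/5\rfloor$ other objects $x$ with the largest values $\mu_{ix}$. Let $t_i$ be the smallest of these values. Call a pair $ij$ *light* if neither object marks the other, in which case $\mu_{ij}\le\min(t_i,t_j)$. There are at least $0.3n^2-n/2$ light pairs.

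Split $X$ into $I$ and $Y$ by independent fair coins. A quarter of the light pairs lie in $I$ on average. By Hoeffding's inequality, with probability $1-o(1)$ every object marks at least $n/12$ objects of $Y$. We may therefore fix a split that has this property and has at least $n^2/16$ light pairs in $I$.

*Step 2: a family of trees.* Label the objects by distinct words of $\{0,1\}^h$, where $2^h<2n$, and let $R$ be the complete binary tree on all words. For $s\in\{\pm1\}^Y$ and $c\in\{0,1\}^h$, put $s^c_x=s_x(-1)^{c\cdot x}$ and $C_s=\{x\in Y:s_x=1\}$. These are randomized Hadamard vectors, as used by Ailon and Chazelle (2009), and they satisfy
$$2^{-h}\sum_cs^c(s^c)^\top=\mathrm{Id}.\tag{2}$$
For $i\in I$ and $u\in\mathbb R^Y$, write $z_i(u)=\sum_{x\in Y}u_xe_{ix}$ and $\sigma_i=\sum_{x\in Y}e_{ix}$.

For $j\in I$, let $W(j,s)$ be the span of the following vectors:

- $\mathcal N$, $1_Y$, all $e_{jx}$, and all $\sigma_i$ with $i\in I$;
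- the vectors $1_A$, where $A$ is a cluster of $R|C_{s^c}$, of $R|(Y\setminus C_{s^c})$, or of $R|(I\setminus\{i,j\})$, for some $c$ or some $i\in I$.

Note that $W(j,s^c)=W(j,s)$. On a cluster of $R$ with $2^d$ words, the vectors $\pm s^c$ have at most $2^{d+1}$ restrictions, and the sets $I\setminus\{i,j\}$ have at most $2^d+1$. Summing over the clusters of $R$ gives $\dim W(j,s)=O(n\log n)$.

Say that $(j,s)$ *captures* $i$ if there is a *witness* $y$ with
$$y-z_i(s)\in W(j,s),\qquad|y|_Q\le4t_i/r,\qquad[y]\le8n^2.$$
We claim that for every light pair $ij$ in $I$ and every $s$, either $(j,s)$ captures $i$ or $(i,s)$ captures $j$. If $s$ is constant, $y=0$ is a witness. Otherwise apply Lemma 1(b) to the structure
$$\Big(\big(((i,j),\,R|C_s),\ R|(Y\setminus C_s)\big),\ R|(I\setminus\{i,j\})\Big).$$
All its cluster indicators lie in $W(j,s)\cap W(i,s)$, except possibly $1_{C_s\cup\{i,j\}}$, which is congruent to $v_i+v_j$ modulo this space. The vector $y$ of the lemma is therefore congruent to $(1-\gamma)v_i-\gamma v_j$ for some $\gamma$. It satisfies $|y|_Q\le\min(t_i,t_j)/r$ and $[y]\le2n^2$. Now $v_j\in W(j,s)$ and $z_i(s)=2v_i-\sigma_i$. So if $|1-\gamma|\ge1/2$, then $2y/(1-\gamma)$ is a witness for $i$. Otherwise $|\gamma|\ge1/2$, and $-2y/\gamma$ is a witness for $j$. This proves the claim.

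Choose $j\in I$ and $s$ uniformly and independently, and let $\alpha_i$ be the probability that $i$ is captured. The claim gives $\sum_{i\in I}\alpha_i\ge n/16$. Hence $I_0=\{i:\alpha_i\ge1/32\}$ has at least $n/32$ elements.

*Step 3: from sign vectors to single entries.* Fix $i\in I_0$ and put
$$M_i=\mathbb E\big[\mathbf 1\{(j,s)\text{ captures }i\}\,ss^\top\big].$$
Its diagonal entries equal $\alpha_i$. Its other entries are Fourier coefficients of a function of $s$ with values in $[0,1]$ and mean $\alpha_i$, so by Bessel's inequality their squares sum to at most $2\alpha_i$. Thus at most $8/\alpha_i$ eigenvalues are below $\alpha_i/2$. In particular, at most 256 are below $1/64$.

Since each $s^c$ is uniform, $M_i$ is also the mean of
$$2^{-h}\sum_c\mathbf 1\{(j,s^c)\text{ captures }i\}\,s^c(s^c)^\top,$$
and by (2) this matrix has its eigenvalues in $[0,1]$. We use the matrix Hoeffding inequality (Tropp 2012, Theorem 1.3). It implies that the average of $q$ independent, centered, symmetric matrices, of norm at most 1 and order at most $n$, has norm at least $\eta$ with probability at most $2ne^{-q\eta^2/8}$. Take $\eta=1/128$. We can then fix $q=O(\log n)$ samples $(j_1,s_1),\dots,(j_q,s_q)$ such that, for all $i\in I_0$, the sample average $\bar M_i$ has at most 256 eigenvalues below $1/128$.

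Let $W$ be the span of the spaces $W(j_k,s_k)$ and of the vectors $z_i(u)$, where $i\in I_0$ and $u$ is an eigenvector of $\bar M_i$ for one of these small eigenvalues. Then $\dim W=O(n\log^2n)$.

Write $\bar M_i=\Phi\Phi^\top$, where the columns of $\Phi$ are the vectors $s_k^c/\sqrt{q2^h}$ such that $(j_k,s_k^c)$ captures $i$. Let the columns of $\Gamma$ be the corresponding witnesses, also divided by $\sqrt{q2^h}$. Let $M^+$ invert $\bar M_i$ on the eigenspaces with eigenvalue at least $1/128$ and vanish on the others. Define $y_{ix}$, for $x\in Y$, as the columns of $\Gamma\Phi^\top M^+$.

Modulo $W$, the vector $y_{ix}$ is the image under $z_i$ of column $x$ of $\bar M_iM^+$, and hence is congruent to $e_{ix}$. Moreover, $\Phi^\top M^+$ has operator norm at most $\sqrt{128}$, and $\Gamma$ has at most $q2^h$ columns. Using the Cauchy–Schwarz inequality for the last bound, we obtain
$$y_{ix}-e_{ix}\in W,\qquad\sum_{x\in Y}|y_{ix}|_Q^2\le128\,(4t_i/r)^2=\frac{nt_i^2}{50},\qquad[y_{ix}]=O(n^2).\tag{3}$$

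*Step 4: the contradiction.* Let $\mathcal P$ be the set of pairs $p=ix$ such that $i\in I_0$ and $x\in Y$ is marked by $i$, and put $t_p=t_i$. Then $|\mathcal P|\ge|I_0|n/12\ge n^2/384$. For $p,p'\in\mathcal P$ define
$$F_{pp'}=f_p(e_{p'}),\qquad G_{pp'}=f_p(y_{p'}).$$
By (1) and Lemma 1(a), $F$ has trace $|\mathcal P|$ and absolute row sums at most $1/r$. By (3), $F-G$ has rank $O(n\log^2n)$ and absolute row sums $O(n^4)$.

The matrix $G$ is similar to the matrix with entries $t_pf_p(y_{p'}/t_{p'})$. Since $t_p\le\mu_p$, each functional $t_pf_p$ has norm at most 1 with respect to $|\cdot|_Q$. Using a $Q$-orthonormal basis, this matrix is therefore a product of two matrices whose squared Frobenius norms are at most $|\mathcal P|$ and $|I_0|n/50\le|\mathcal P|/4$. Its singular values sum to at most $|\mathcal P|/2$, and by Weyl's inequality so do the moduli of its eigenvalues. Lemma 2 now gives $|\mathcal P|/2=O(n^{3/2}\log^3n)$, which is false for large $n$. $\square$

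The bound also covers weights computed from the data, such as the weights $\delta_{xy}^{-2}$ of Fitch and Margoliash.

**Corollary 1** *Theorem 1 remains true if all structures share a positive definite matrix $Q(\Delta)$ that depends on the data, provided that it is continuous at some matrix $\Delta_0$ with equal positive entries.*

*Proof.* Apply weak safety to the true matrix $\Delta_0+t\mathbf D$ and the observed matrix $\Delta_0+t\Delta$. Since $\Delta_0\in\mathcal N$, dividing the scores by $t^2$ and letting $t\downarrow0$ shows that the fixed criterion $Q(\Delta_0)$ is weakly safe with the same $\rho$. $\square$

## 4 Tree-Dependent Weights

### 4.1 A Family of Weights

We now work in the ultrametric case. In the example of Gascuel and McKenzie, the wrong structure $((i,C),j)$ separates the true neighbors $i,j$, but pays for this on a single pair. We add weight to such pairs, in a way that changes little when one leaf is moved.

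Let $A$ be a cluster with children $A_1,A_2$. For a positive integer $\theta$, call $A$ *$\theta$-wide* if $\min(|A_1|,|A_2|)\ge\theta$. A *$\theta$-link* is a pair $(A,B)$ of $\theta$-wide clusters such that $B$ is the smallest $\theta$-wide cluster strictly containing $A$. The weights $w^T$ are obtained as follows.

1. Give every pair the weight 1.
2. For each $\theta$ and each $\theta$-link $(A,B)$, let $H$ be the child of $B$ that does not contain $A$. Spread an extra weight $|A|/2$ uniformly over $A_1\times H$, and another $|A|/2$ uniformly over $A_2\times H$.

The least common ancestor of two disjoint $\theta$-wide clusters is $\theta$-wide. Hence each child of $B$ contains the lower end of at most one $\theta$-link to $B$. The extra weight in the block $B_1\times B_2$ is therefore at most $\min(|B_1|,|B_2|)\,|B|\le2|B_1||B_2|$. On this block we have, for some non-negative functions $\phi$ and $\psi$,
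$$w^T_{xy}=1+\phi(x)+\psi(y),\qquad\sum_{B_1\times B_2}w^T_{xy}\le3|B_1||B_2|.\tag{4}$$

### 4.2 Safety Radius

Let $V_T$ be the minimum of $\sum_pw^T_p(\epsilon_p-c_p)^2$ over matrices $c$ that are constant on the blocks of $T$. It is attained at the weighted block means, which lie in $[-\epsilon,\epsilon]$. If $T$ is the true structure and $\epsilon\le l^*$, then $\mathbf D+c\in\mathcal C_T$, so that
$$S_T(\Delta)=V_T.\tag{5}$$

We prove three lemmas before the main theorem. A *move* within a cluster $K$ removes one leaf from the subtree on $K$ and reinserts it anywhere in that subtree, possibly at the top. Its *cost* is $|K|$. If two subtrees on $K$ agree after $k<|K|$ leaves are deleted, they are joined by at most $k$ moves, since these leaves can be put in place one at a time.

**Lemma 3** *A move within $K$ changes $V_T$ by at most $96|K|\epsilon^2$.*

*Proof.* Let $x$ be the leaf that moves. We define intermediate weights $w^\circ$ that do not depend on its position. Keep the clusters not contained in $K$, with their original children. Replace those contained in $K$ by the clusters of $T|(K\setminus\{x\})$. Apply the rules of Section 4.1 to this family, but give the pairs $xy$ with $y\in K$ the weight 0. On all other pairs the blocks are those of $T$.

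The corresponding minimum $V^\circ$ satisfies $|V_T-V^\circ|\le4\epsilon^2\|w^T-w^\circ\|_1$. It is thus enough to prove $\|w^T-w^\circ\|_1\le12|K|$.

Let $K_1\subset K_2\subset\dots\subset K$ be the non-singleton clusters in $K$ that contain $x$. Let $a_k$ be the size of the child of $K_k$ containing $x$, and $b_k$ the size of the other child, so that $\sum_kb_k<|K|$. There are four kinds of change.

(i) The initial weights of the pairs $xy$, $y\in K$, contribute less than $|K|$.

(ii) The cluster $K_k$ ceases to be $\theta$-wide only when $\theta=a_k\le b_k$. This includes $K_1$, which disappears. For each $\theta$ it happens for at most one $k$. It destroys links of total weight at most $2|K_k|$ and creates links of total weight at most $|K_k|$. The size at least doubles at each such $k$, so the total is at most $6|K|$.

(iii) A surviving link may have lower end $K_k$. Deleting one of $a$ points changes the uniform distribution by $2/a$ in the 1-norm. So the weights of this link change by at most $|K_k|/a_k+1=2+b_k/a_k$. There are at most $\min(a_k,b_k)$ such links, which gives at most $3b_k$ for each $k$ and $3|K|$ in total.

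(iv) A surviving link may have upper end $K_k$, with $x\in H$. There are at most $a_k$ such links, each of weight at most $b_k$, and each changes by at most $2b_k/a_k$. The total is at most $2|K|$.

All other links are unchanged. $\square$

Now let $T$ be the true structure, let $T'\ne T$, and let $U=[u_{xy}]\in\mathcal C_{T'}$ attain $S_{T'}(\Delta)$. Call a pair $p$ *bad* if $|u_p-d_p|\ge l^*$, and *good* otherwise. Let $\beta$ be the total weight of the bad pairs under $w^{T'}$.

Two true distances from the same leaf are either equal or at least $2l^*$ apart. Hence:

(F1) If $zx$ and $zy$ are good and $u_{zx}\le u_{zy}$, then $d_{zx}\le d_{zy}$.

(F2) If $xy|z$ in $T'$, and $xz$ and $yz$ are good, then $d_{xz}=d_{yz}$, so $xy|z$ in $T$.

Since a structure is determined by its triples, (F2) implies $\beta\ge1$. The next lemma shows that $\beta$ pays for turning $T'$ into $T$. Its use of a pivot leaf is in the spirit of Ailon, Charikar and Newman (2008).

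**Lemma 4** *$T'$ can be transformed into $T$ by moves of total cost at most $576\beta$.*

*Proof.* For $m=2,4,8,\dots$, obtain $T_m$ from $T'$ by replacing the subtree on each maximal cluster of size at most $m$ with the restriction of $T$. Then $T_2=T'$, and $T_m=T$ for $m\ge n$. To pass from $T_m$ to $T_{2m}$, we treat separately each cluster $K$ of $T'$ that has $|K|>m$ and is maximal among those of size at most $2m$.

Descend from $K$ in $T'$, always to a largest child. Let $C$ be the first cluster met of size at most $m$, so that $|C|>m/2\ge1$. Let $C_0$ be the first of size at most $|C|/2$. Write this path as $C_0\subset C_1\subset\dots\subset C_q=K$, with $C=C_g$, and put $H_k=C_k\setminus C_{k-1}$. Then
$$m/8<|C_0|\le m/2,\qquad|C_1|>m/4,\qquad|C\setminus C_0|>m/4.$$
For $k\ge1$, the cluster $C_k$ is $\theta$-wide exactly when $|H_k|\ge\theta$. The subtree $T_m|K$ is obtained by attaching $T|H_{g+1},\dots,T|H_q$ in turn above $T|C$.

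Let $m\tau$ be the weight of the bad pairs in the blocks of $C_1,\dots,C_q$. All weights are at least 1, so for some $z\in C_0$ the set
$$Z=\{x\in K\setminus C_0:\ zx\text{ is bad}\}$$
has size at most $8\tau$. By (F1), $d_{zx}$ takes a single value $h_k$ on $H_k\setminus Z$ when this set is nonempty, and $h_k$ is non-decreasing in $k$. By (F2),
$$x\in H_k\setminus Z,\quad y\in C_{k-1},\quad d_{zy}\ge h_k\quad\Longrightarrow\quad xy\text{ is bad}.\tag{6}$$
Indeed $yz|x$ holds in $T'$, and in $T$ it would force $d_{zy}<d_{zx}$.

Call $k$ *live* if $|H_k\cap Z|\le|H_k|/2$, and *dead* otherwise. We delete leaves in three rounds.

First, delete $Z$ and every $H_k$ with $k$ dead. This removes at most $2|Z|\le16\tau$ leaves.

Second, group the live indices by the value of $h_k$. In each group keep one largest $H_k$ and delete the others. To count these leaves, list for each $\theta$ the indices with $|H_k|\ge\theta$ in increasing order. The total size of the deleted sets equals the number, summed over $\theta$, of pairs $k<k'$ that are successive members of one group in this list. There are two cases.

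- If $k$ and $k'$ are not adjacent in the list, all indices between them are dead, by monotonicity of $h_k$. Each dead index serves at most one such pair per list. There are thus at most $\sum_{k\text{ dead}}|H_k|\le16\tau$ pairs of this kind.
- If they are adjacent, $(C_k,C_{k'})$ is a $\theta$-link. It spreads the weight $|C_k|/2>m/8$ uniformly over $H_k\times H_{k'}$, and by (6) at least a quarter of this weight is on bad pairs. There are thus at most $32\tau$ pairs of this kind.

Third, delete every $y\in C_0$ such that $d_{zy}\ge h_k$ for some live $k>g$. By (6), such a leaf forms a bad pair with every leaf of $C\setminus(C_0\cup Z)$. If $|Z|\le m/8$, this set has more than $m/8$ elements, so at most $8\tau$ leaves are deleted. Otherwise at most $|C_0|\le4|Z|\le32\tau$ are deleted.

We have deleted at most $96\tau$ leaves, and $z$ remains. For each $k>g$ such that $H_k$ retains a leaf, its remaining leaves are all at distance $h_k$ from $z$, and the remaining leaves of $C_{k-1}$ are strictly closer to $z$. These two sets therefore lie in sibling clusters of $T$. By induction on $k$, the structures $T$ and $T_m$ agree on the remaining leaves of $K$. So $T_m|K$ can be turned into $T|K$ at cost at most $96\tau\cdot2m=192\,m\tau$.

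For a given $m$ the sets $K$ are disjoint. The clusters $C_1,\dots,C_q$ have sizes in $(m/4,2m]$, so each block is charged for at most three values of $m$. The total cost is at most $3\cdot192\,\beta$. $\square$

Our last lemma separates the score of $T'$ into a part due to the errors and a part due to the bad pairs.

**Lemma 5** *If $\epsilon\le l^*$, then $S_{T'}(\Delta)\ge V_{T'}+\beta\big((l^*-\epsilon)^2-36\epsilon^2\big)$.*

*Proof.* Consider a block $B_1\times B_2$ of $T'$, in which the bad pairs have weight $\beta_B$. We claim that there is a value $d^*$ such that the *exceptional* pairs, those that are bad or have $d_p\ne d^*$, weigh at most $9\beta_B$. If at least a third of the pairs are bad, this follows from (4) for any $d^*$.

Otherwise, call a row or column of the block *poor* if at least half of its pairs are bad. By (F1), good pairs in the same row or column have the same true distance. Any two rows that are not poor have good pairs in a common column, so all good pairs in such rows share one value. The same holds for columns. The good pairs in poor rows are no more numerous than the bad pairs, and likewise for columns. Hence some good pair lies in neither a poor row nor a poor column, and the two values coincide. Let $d^*$ be this value.

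A good exceptional pair now lies in both a poor row and a poor column. Compare good and bad pairs along rows for the term $1+\phi(x)$ of (4), and along columns for the term $\psi(y)$. This shows that the good exceptional pairs weigh at most $\beta_B$, and proves the claim.

Let $u$ be the value of $U$ on the block, and let $c$ be the point of $[-\epsilon,\epsilon]$ closest to $u-d^*$. Then $(\epsilon_p-c)^2$ is at most $4\epsilon^2$ on exceptional pairs and at most $(\delta_p-u_p)^2$ on the others. Summing over the blocks gives
$$V_{T'}\le\sum_{p\text{ good}}w^{T'}_p(\delta_p-u_p)^2+36\beta\epsilon^2.$$
The bad pairs contribute at least $\beta(l^*-\epsilon)^2$ to $S_{T'}(\Delta)$. $\square$

**Theorem 2** *In the ultrametric case, the WLS criterion with weights $w^T$ has safety radius at least $l^*/250$ for every $n\ge3$. More precisely, if $T$ is the true structure and $\epsilon\le l^*/250$, then $S_{T'}(\Delta)\ge S_T(\Delta)+(l^*)^2/10$ for all $T'\ne T$.*

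*Proof.* Lemmas 3 and 4 give $V_T\le V_{T'}+55296\,\beta\epsilon^2$. With (5) and Lemma 5,
$$S_{T'}(\Delta)-S_T(\Delta)\ge\beta\big((l^*-\epsilon)^2-55332\,\epsilon^2\big)\ge\beta\,\frac{249^2-55332}{250^2}\,(l^*)^2.$$
The fraction exceeds $1/10$, and $\beta\ge1$. $\square$

## 5 Ordinary Least Squares and the Additive Case

We now check that the order in Theorem 1 is attained. We also transfer Theorem 2 to additive trees, using the transform of Farris, Kluge and Eckardt (1970).

**Theorem 3** *(a) In the ultrametric case, OLS has safety radius at least $l^*/(5\sqrt n)$.*

*(b) In the additive case, with external edge lengths unconstrained, give each pair $ox$ the weight $n^4$. With the weights $w^T$ on the other pairs, the radius is at least $l^*/750$. With unit weights on them, it is at least $l^*/(15\sqrt n)$.*

*Proof.* (a) Define $T'$, $U$ and the bad pairs as above, now for unit weights, and let $k\ge1$ be the number of bad pairs. Delete one leaf from each bad pair. By (F2), $T$ and $T'$ agree on the remaining leaves, so $U-\mathbf D$ is constant on what remains of each block of $T$. Clip these constants to $[-\epsilon,\epsilon]$, take 0 on blocks with nothing remaining, and use the result as $c$ in the definition of $V_T$.

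No remaining pair is fitted worse than by $U$, and each of the at most $kn$ other pairs costs at most $4\epsilon^2$. For $\epsilon\le l^*/(5\sqrt n)$ we get
$$S_{T'}(\Delta)-S_T(\Delta)\ge k\big((l^*-\epsilon)^2-4n\epsilon^2\big)\ge(l^*)^2/10.$$

(b) For a matrix $z$ on $X\cup\{o\}$, put $\hat z_{xy}=z_{xy}-z_{ox}-z_{oy}$ for $x,y\in X$. A matrix $U$ lies in the additive cone of $T$ exactly when $\hat U$ lies in the ultrametric cone, and the internal edge lengths are the same. Also $\|\hat{\mathbf E}\|_\infty\le3\epsilon$. Let $\hat S_T$ be the ultrametric score of $\hat\Delta$. With $g_x=\delta_{ox}-u_{ox}$, the additive score is
$$S_T=\min_{g,\hat U}\ \Big(n^4\sum_xg_x^2+\sum_{xy}w_{xy}(\hat\delta_{xy}-\hat u_{xy}+g_x+g_y)^2\Big).$$
Either family of weights has total at most $3n^2/2$, so $\sum w_{xy}(g_x+g_y)^2\le3n^2\sum g_x^2$. Taking $g=0$ on one side, and using the triangle and Cauchy–Schwarz inequalities on the other, gives for every structure
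$$S_T\le\hat S_T\le(1+3/n^2)S_T.$$
Now let $T$ be the true structure. In both cases $(3\epsilon)^2\le(l^*)^2/75$, so $\hat S_T\le n^2(l^*)^2/50$. By Theorem 2 or part (a), for $T'\ne T$,
$$(1+3/n^2)S_T\le\hat S_T+0.06\,(l^*)^2<\hat S_{T'}\le(1+3/n^2)S_{T'}.\qquad\square$$

## 6 Balanced Weights and Optimality

The best known tree-dependent weights are the balanced ones, $w_{xy}=2^{2-p_{xy}}$, where $p_{xy}$ is the number of edges between $x$ and $y$ in the candidate tree (Pauplin 2000; Desper and Gascuel 2004). Since they make minimum evolution optimal, one might expect them to replace the weights of Section 4. They do not.

**Theorem 4** *In the ultrametric case, if $n\ge4$ is a power of two, WLS with balanced weights has safety radius less than $10\,l^*/\sqrt n$.*

*Proof.* Let $T$ be the complete binary tree with all internal edges of length $l^*$. In each pair of neighbors, color one leaf red and the other blue. In each four-leaf subtree $((x,x'),(y,y'))$, with $x,y$ red, put $\epsilon_{xy'}=\epsilon$ and $\epsilon_{x'y}=-\epsilon$. Let all other errors be zero. Each of these $n/4$ blocks costs at least $\epsilon^2/2$, so $S_T\ge n\epsilon^2/8$.

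Let $T'=(T|\text{red},\,T|\text{blue})$. Fit the pairs of equal color exactly, and give the root block the value $\max_pd_p$. This block has uniform weights of total 1. A random pair in it has true distance $\max_pd_p-2l^*J$, where $J\ge0$ is an integer with $\Pr(J\ge j)\le2^{-j}$, so that $\mathbb EJ^2\le3$. The errors occur in opposite pairs at equal true distances, so the cross terms cancel. They occupy $n/2$ of the $n^2/4$ pairs of the block. Hence
$$S_{T'}\le12(l^*)^2+2\epsilon^2/n.$$
For $n\ge128$ and $\epsilon^2=99(l^*)^2/n$, this is less than $S_T$. For $n\le64$ the stated bound exceeds $l^*$, and no method has a radius above $l^*$ (Gascuel and McKenzie 2004, Theorem 1). $\square$

Our final result is that no choice of diagonal weights fully matches the agglomerative algorithms.

**Theorem 5** *In the ultrametric case with $n\ge4$, no WLS criterion whose positive weights depend only on the candidate structure is 1-safe.*

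*Proof.* We first note a fact about weighted variances. Given at least three positive weights $w_p$ with sum $\Psi$, the quadratic form
$$\min_c\sum_pw_p(z_p-c)^2=\sum_{p<p'}\kappa_{pp'}(z_p-z_{p'})^2,\qquad\kappa_{pp'}=w_pw_{p'}/\Psi,$$
determines the weights. Indeed, $w_p=\kappa_{pp'}\kappa_{pp''}/\kappa_{p'p''}+\sum_{q\ne p}\kappa_{pq}$ for distinct $p,p',p''$. By translation invariance, this remains true if one variable is held at zero.

Suppose that a criterion is 1-safe. Let $\Delta_0$ be an ultrametric with a single unresolved vertex, with children $A,B,C$, and with long internal edges. Let $T$ and $T'$ be the resolutions containing $A\cup B$ and $A\cup C$. Lowering the entries of $A\times B$ by 1 and raising those of $(A\cup B)\times C$ by 1 gives a tree with structure $T$ and $l^*=1$. Define a tree with structure $T'$ in the same way.

Let $z\ge0$ be small and supported either on $B\times C$ or on one block common to $T$ and $T'$. Then $\Delta_0+z$ is within distance 1 of both trees, so by continuity $S_T=S_{T'}$ at this matrix. The block means are feasible for both structures, so each score is the quadratic form above for the block containing the support of $z$.

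First apply this to structures in which the leaf $j$ is a child of the root, with $z$ on the root block. Any two such structures are connected by changes of the above type inside $X\setminus\{j\}$. Since $n-1\ge3$, they all give the pair $jx$ the same weight $w^{(j)}_x$. Put $\Psi_j=\sum_xw^{(j)}_x$.

Next take $A=\{i\}$, $B=\{j\}$ and $C=X\setminus\{i,j\}$, with $z$ on $B\times C$. Treat the rest of each root block as a single variable held at zero. It follows that the root block of $((i,j),C)$ has total weight $\Psi_j$, and gives $jx$ the weight $w^{(j)}_x$ for $x\in C$. The same holds with $i$ and $j$ exchanged. So all $\Psi_j$ have a common value $\Psi$, and
$$\Psi=(\Psi-w^{(j)}_i)+(\Psi-w^{(i)}_j).$$
Thus $w^{(j)}_i+w^{(i)}_j=\Psi$. Summing over all pairs gives $n\Psi=\binom n2\Psi$, which forces $n=3$. $\square$

## 7 Discussion

We have shown that: (i) among least-squares criteria that use one positive definite matrix for all candidate trees, the best safety radius has order exactly $l^*/\sqrt n$; (ii) diagonal weights that depend on the candidate tree can keep the radius above a constant multiple of $l^*$; (iii) in the ultrametric case, balanced weights do not achieve this, and no data-independent diagonal weights are optimal when $n\ge4$. The conclusion of Gascuel and McKenzie (2004) therefore holds for each fixed criterion, and extends to the additive case as they asked. It fails once the weights may follow the tree.

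The change needed is small, since the weights of Section 4 are at least 1 and average at most 3 on each block. However, these are worst-case statements about exact minimization. We give no efficient algorithm for the new criterion and make no claim about its average accuracy.

We have not tried to optimize the constants. For large $n$, the supremum of the radius over tree-dependent WLS criteria lies between $l^*/250$ and $l^*$, and Theorem 5 shows only that the upper value is not attained. It would be interesting to know whether it can be approached.
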